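# Cost of Not Arbitrarily Splitting at Every Hop: A Size-Independent Bound for Single-Destination Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routers split traffic according to integer weights held in small tables, and each router passes its rounding error downstream. We prove that these errors need not accumulate. Take any directed network with integer link capacities and any feasible demands toward a single destination. There exist loop-free tables with at most $O(\varepsilon^{-2}\log(1/\varepsilon))$ entries per unit of link capacity under which no link carries more than $1+\varepsilon$ times its capacity. The bound does not depend on the size, depth or degrees of the network, and $\Omega(1/\varepsilon)$ entries are necessary. For $D$ destinations and real capacities of at least one, $O(D\varepsilon^{-3}\log(1/\varepsilon))$ entries per unit of capacity suffice in total. Each router may choose its table size within these bounds. The results establish existence and do not come with a polynomial-time algorithm.**

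## I. Introduction

An optimal multipath routing prescribes real split ratios, which forwarding hardware can only approximate. In weighted multipath forwarding, a router lists each next hop several times in a table and divides its traffic evenly among the entries [1], [2]. Table memory is scarce, and the resulting loss of precision is a practical problem in large networks [3].

Bi and Tang [4] quantified this loss when each source splits its traffic over given paths in multiples of $1/p$, extending the cost of not splitting studied in [5]. They showed that a user with $k$ paths loses at most a fraction $(k-1)/(p+k-1)$ of its throughput. In their model traffic is split once. In destination-based forwarding it is split again at every hop, so the amount that a router divides already contains the errors of the routers upstream. Applying their optimal rounding separately at $n$ routers can overload a link by a factor $1+n/(2p)$ (Section IV-E).

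Earlier results leave open whether growth with the network is unavoidable. With one next hop per router, the worst-case congestion toward a single destination grows logarithmically [6]. With $k\ge2$ next hops, router loads can be kept within a factor $1+1/(k-1)$ of the optimal maximum load [7], but that result uses arbitrary real ratios. Optimizing even splitting under general capacities is NP-hard to approximate within any constant [8]. Randomized rounding of ratios is analyzed for segment routing in [9], where the bound grows with the number of rounding stages that traffic crosses.

This paper addresses two questions. The first is how much of a network really needs finely tuned ratios. Section III shows that the tuning needed inside any region is bounded by a polynomial in the size of its boundary, however large the region is. The second is whether bounded tables can supply that tuning. Section IV shows that they can. For one destination and equal link capacities, $O(\varepsilon^{-2}\log(1/\varepsilon))$ entries per port achieve congestion within $1+\varepsilon$ of optimal in every network. We know of no earlier published guarantee of this kind that is independent of the network.

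The rounding step adapts the argument of Karingula and Lovett [10], which simplifies the proof of the Komlós conjecture by Guo, Fang and Lu [11]. The Komlós bound itself does not apply here. One error can affect arbitrarily many links, and its size depends on the earlier rounding decisions.

## II. Model and Notation

A network is a finite directed graph, possibly with parallel links. It has a destination $t$ with no outgoing links, positive integer capacities $c(e)$, and real demands $d(v)\ge0$ at the nodes $v\ne t$. Let $c_{\rm in}(v)$ be the total capacity entering $v$.

For a function $f$ on links, $f(v)$ denotes its sum over the links leaving $v$, and $\operatorname{div}f(v)$ is $f(v)$ minus its sum over the links entering $v$. A *flow for $d$* is a function $f\ge0$ with $\operatorname{div}f(v)=d(v)$ for all $v\ne t$. The demands are *feasible* if some flow satisfies $f\le c$. Conditions on divergence always exclude $t$.

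*Tables* are nonnegative integers $\alpha(e)$ whose support has no directed cycle. Router $v$ stores $\alpha(v)$ entries, of which $\alpha(e)$ point to $e$. The tables *realize* a flow $F$ if

$$F(e)=\frac{\alpha(e)}{\alpha(v)}F(v)\quad\text{for every link } e \text{ leaving } v,$$

where $F(v)=0$ is required when $\alpha(v)=0$. For fixed tables, the realized flow is unique, and it is linear and monotone in the demands. Table sizes are bounded but not prescribed, as in [1], [2]. A common denominator $p$ is discussed in Section IV-D.

Our goal is to realize a flow $F\le(1+\varepsilon)c$ with $\alpha(e)/c(e)$ bounded in terms of $\varepsilon$ alone. There are four steps:

1) Find an integer flow whose ratios can serve as default tables.
2) Carry the demands while departing very little from those ratios.
3) Concentrate the departures on a sparse set of routers.
4) Round the ratios at those routers jointly.

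Throughout, $K$ is an integer larger than a suitable absolute constant, $\kappa=1/K$ and $s=K^2$. The letter $C$ denotes absolute constants that may change between lines. We replace each link by $c(e)$ parallel unit links, whose entries and loads are added up at the end.

We repeatedly use *flow integrality*: a polytope defined by integer bounds on link values and on divergences has integral vertices.

## III. Bounding the Departure from Integer Ratios

### A. An Integer Base Flow

Rounding a flow to integers can disconnect nodes with tiny demands, and the total of such demands can be large. The first lemma avoids this by adding a small amount of fictitious traffic. It measures traffic in units of $1/s$.

*Lemma 1:* For feasible demands $d$ and unit capacities, there are an integer link function $T\ge0$ with acyclic support and demands $\hat d\ge0$ such that:

1) $T(e)\le s+K$ and $0\le\operatorname{div}T(v)\le s(d(v)+c_{\rm in}(v))+K+1$.
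2) A node with at least two outgoing links in the support of $T$ has $T(v)\ge K$.
3) Some flow for $\hat d$ lies between $(1-\kappa)T$ and $(1+\kappa)T$.
4) Suppose tables with the same support as $T$ realize a flow $\hat F$ for $\hat d$. After one entry is added to some empty tables, they realize a flow $F\le(\hat F+K)/s$ for $d$.

*Proof:* Let $f$ be a vertex of the polytope of feasible flows that minimizes $\sum_e f(e)$. Its support has no directed cycle, and the links with $0<f(e)<1$ form an undirected forest. Delete the links with $f(e)=0$, and then the nodes other than $t$ that have no outgoing link.

Root each tree of the forest arbitrarily. Round a fractional link up to 1 if it points away from the root, and down to 0 otherwise. At any node, only the link joining it to its parent can lower the divergence, and it does so by less than 1. The resulting 0/1 function therefore has nonnegative divergence. Every node with at least two outgoing links has one of value 1.

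Now visit the nodes in topological order. At a node with outgoing links of value 1, keep $\max\{1,m\}$ of them, where $m$ is the number of kept incoming links. Let $W$ be the indicator of the kept links. Then $0\le\operatorname{div}W\le1$, and $W(v)\ge1$ at every node with at least two outgoing links.

The *core* consists of $t$ and the nodes with $W(v)\ge1$ or $sf(v)\ge K$. A node outside the core has exactly one outgoing link, and $W$ vanishes on all its incident links. Each core node $v\ne t$ has an outgoing link $e_v$ with $sf(e_v)+KW(e_v)\ge K$ whose head is in the core: take a kept link if there is one, and the only link otherwise. The links $e_v$ form a tree directed toward $t$.

Send the demand of each node outside the core along its forced route until it first reaches the core. This uses amounts $f_0\le f$, supported on links leaving non-core nodes, so $sf_0\le K$. The function $f-f_0$ is a flow for the relocated demands $\tilde d$. These vanish outside the core and satisfy $\tilde d(v)\le d(v)+c_{\rm in}(v)$. Put

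$$f_1=s(f-f_0)+KW,\qquad \hat d=\operatorname{div}f_1 .$$

Then $f_1\le s+K$, $f_1(e_v)\ge K$, and $s\tilde d\le\hat d\le s\tilde d+K$. Also $\hat d$ vanishes outside the core.

Let $D_v$ be the sum of $\hat d$ over the subtree of $v$. Add a copy $v'$ of every core node $v\neq t$, and set $t'=t$. Add a link carrying $D_v$ from the copy of the parent of $v$ to $v'$, and a link carrying $\hat d(v)$ from $v'$ to $v$. Together with $f_1$ this is a circulation. By flow integrality, round all its values to adjacent integers so that it remains a circulation.

Let $T$ be the result on the original links, and $\bar D_v$ the rounding of $D_v$. Properties 1 and 2 follow, and $T(e_v)\ge K$. Adding $D_v-\bar D_v\in[-1,1]$ to each $T(e_v)$ gives a flow for $\hat d$, which proves property 3.

For property 4, give each remaining node $v\ne t$ with an empty table one entry for its only link. Such a node is outside the core, and the tables stay within the acyclic support of $f$. The flow realized for $sd$ is $sf_0$ plus the flow realized for $s\tilde d$. By monotonicity it is at most $K+\hat F$. ■

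### B. The Response to a Change in Splitting

Replace each link $e$ by $T(e)$ parallel *strands*, and discard unused links and nodes. Fix a topological order of the resulting multigraph. Splitting in proportion to $T$ now means splitting evenly among strands.

Set $P(a,b)=1/T(v)$ if strand $a$ enters $v$ and strand $b$ leaves $v$, and $P(a,b)=0$ otherwise. Since $\operatorname{div}T\ge0$, all row sums and all column sums of $P$ are at most 1. Let $G=\sum_{n\ge0}P^n$. Thus $G(a,b)$ is the probability that a random walk started on $a$ uses $b$.

A *strand flow* is a real vector $\varphi$ on the strands with divergence $\hat d$. Let $\rho(v)$ be its mean over the strands leaving $v$. Its *imbalance* is

$$z(a)=\varphi(a)-\rho(\operatorname{tail}a).$$

With $\sigma(a)=\hat d(v)/T(v)$ for $v=\operatorname{tail}a$, flow conservation reads $\varphi=z+\sigma+\varphi P$. Hence

$$\varphi=(z+\sigma)G. \tag{1}$$

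Conversely, if $z$ sums to zero over the strands leaving each node, then (1) defines a strand flow with imbalance $z$.

We will use the following *maximum principle*, which follows by induction along the order. If $\xi\ge0$ and $\xi(b)\le\sum_a\xi(a)P(a,b)$ for every $b$ outside a set $B$, then $\xi\le\max_B\xi$ everywhere, with $\max_\emptyset=0$. The same holds with $P$ transposed.

For a strand $b$ and a node $v\neq t$, define

$$g_b(v)=\frac1{T(v)}\sum_{a\text{ leaving }v}G(a,b),\qquad h_b(v)=\frac1{T(v)}\sum_{a\text{ entering }v}G(b,a).$$

Both are zero at $t$. For $a\ne b$ we have $G(a,b)=g_b(\operatorname{head}a)$ and $G(b,a)=h_b(\operatorname{tail}a)$. Also $h_b(v)\le1/T(v)$. For an integer $k\ge0$, define the symmetric neighborhoods

$$N_k(b)=\{a:\ \max\{G(a,b),G(b,a)\}\ge2^{-k}\}.$$

At each node other than $t$, match the entering strands to distinct leaving strands. This partitions the strands into paths ending at $t$, called *lanes*. For a node set $S$ not containing $t$, its *width* $w(S)$ is the number of strands leaving it. A *run* is a maximal sequence of consecutive nodes of a lane that lie in $S$. There are exactly $w(S)$ runs. Consequently at most $w(S)$ strands enter $S$, and $T(v)\le w(S)$ for $v\in S$.

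The next lemma says that regions of strong influence are narrow and that weak influences are small in total. Related bounds on averaging processes appear in [12], [13].

*Lemma 2:* Fix a strand $b$.

1) For $g\in\{g_b,h_b\}$ and $k\ge0$, there is a node set $S$ with $\{g\ge2^{-k}\}\subseteq S\subseteq\{g>2^{-k-1}\}$ and $w(S)\le5\cdot4^k$.
2) Consider a family of pairs $(a,a')$, where the two strands of each pair have the same tail and each strand is in at most $M$ pairs. If $G(a,b),G(a',b)\le\eta$ for every pair, then
$$\sum_{(a,a')}\big(G(a,b)-G(a',b)\big)^2\le4M\eta .$$

*Proof:* Give the lane of $b$ the value 1 and all other lanes the value 0. A *step* at $v$ replaces the values of the lanes through $v$ by their mean.

To obtain $h_b$, perform the steps in order at the nodes after $\operatorname{tail}b$, excluding $t$. By induction, a lane entering $v$ along $a$ holds $G(b,a)$, and a lane starting at $v$ holds 0. The mean at $v$ is thus $h_b(v)$. To obtain $g_b$, perform the steps in reverse order, starting at $\operatorname{tail}b$. Just before the step at $v$, the lane leaving along $a$ holds $G(a,b)$, so the mean is $g_b(v)$. In both cases the values always sum to 1, and the function vanishes at unvisited nodes.

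For part 1, put $m=2^{k+1}$. Let $\Psi$ be the largest weighted sum of the lane values obtainable with the weights $m,m-1,\dots,1,0,0,\dots$. It starts at $m$ and stays nonnegative. It never increases, because it is convex and symmetric.

Consider a step that replaces values $x_i$, $i\in J$, by a mean $\mu>1/m$. Afterward fewer than $m$ values are at least $\mu$. An optimal assignment therefore gives the lanes in $J$ distinct positive integer weights $\lambda_i$, which we may order in the same way as the $x_i$. Evaluating this assignment before the step shows that $\Psi$ drops by at least

$$\sum_{i\in J}\lambda_i(x_i-\mu)\ge\sum_{i\in J}(x_i-\mu)_+=\sum_{i\in J}(\mu-x_i)_+ .$$

To see the inequality, subtract from all the $\lambda_i$ the largest weight of an index with $x_i\le\mu$. The total upward movement in such steps is thus at most $m$.

It follows that some level $\theta\in(1/m,2/m)$ is crossed upward at most $m^2$ times. Take $S=\{g>\theta\}$. The first visited node of each run produces an upward crossing on its lane, except possibly for one run on the lane of $b$. Hence $w(S)\le m^2+1\le5\cdot4^k$.

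For part 2, use the process for $g_b$ and the function $\Phi(x)=2\int_0^x(\eta-u)_+\,du$. Writing $\wedge$ for the minimum,

$$\Phi(\mu)+\Phi'(\mu)(x-\mu)-\Phi(x)=2\int_\mu^x(u\wedge\eta-\mu\wedge\eta)\,du\ge(x\wedge\eta-\mu\wedge\eta)^2 .$$

The linear terms cancel within each step, and the sum of $\Phi$ over all lanes stays in $[0,2\eta]$. Therefore

$$\sum_a\big(G(a,b)\wedge\eta-g_b(\operatorname{tail}a)\wedge\eta\big)^2\le2\eta .$$

Apply $(x-y)^2\le2(x-u)^2+2(y-u)^2$ to each pair. ■

### C. Narrow Regions Need Little Imbalance

A narrow region can still contain arbitrarily many routers. We show that almost all of them can keep their default ratios. The statement is similar in spirit to the bound on the number of coding nodes in [14]. Its proof uses the correspondence between disjoint paths and minors [15].

Let $J_1,\dots,J_n\subseteq\{1,\dots,w\}$. A *trajectory* is a sequence $x^0,\dots,x^n\in[0,1]^w$ in which $x^i$ agrees with $x^{i-1}$ outside $J_i$ and has the same sum on $J_i$.

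*Lemma 3:* If two 0/1 vectors are joined by a trajectory, then they are joined by one in which $x^i$ is constant on $J_i$ for all but at most $w^2$ indices $i$.

*Proof:* Fix the final vector, with support $I_n$. Let $R_i$ be the set of vectors from which steps $i+1,\dots,n$ can reach it. By flow integrality, $R_i$ is the convex hull of its 0/1 points, and each such point has a 0/1 trajectory.

Let $\mathcal M_j$ be the affine space of complex $w\times w$ matrices that agree with the identity outside $J_j\times J_j$. Let $Y_i$ be the Zariski closure of the set of products $\mathcal M_{i+1}\cdots\mathcal M_n$, with $Y_n$ consisting of the identity. Each $Y_i$ is irreducible, being the closure of a polynomial image of an affine space. Moreover $Y_i\subseteq Y_{i-1}$. A strict inclusion of irreducible varieties raises the dimension, so $Y_i\ne Y_{i-1}$ for at most $w^2$ indices.

A 0/1 vector with support $I$ lies in $R_i$ exactly when $|I|=|I_n|$ and the minor with rows $I$ and columns $I_n$ does not vanish identically on $Y_i$. Indeed, a 0/1 trajectory supplies permutation matrices whose product has this minor equal to $\pm1$. Conversely, suppose the minor is nonzero for some product. The Cauchy–Binet formula gives sets $I=I_i,\dots,I_n$ of equal size such that factor $j$ has a nonzero $(I_{j-1},I_j)$ minor. This forces $I_{j-1}$ and $I_j$ to agree outside $J_j$, so the sets form a trajectory.

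Hence $R_{i-1}=R_i$ for all but $w^2$ indices. Build the trajectory forward, keeping $x^i\in R_i$. The set $R_{i-1}$ is closed under averaging on $J_i$, so we can average whenever $R_{i-1}=R_i$. At the other indices, take any step into $R_i$. ■

We can now answer the first question.

*Theorem 4:* There is a strand flow with values in $[1-\kappa,1+\kappa]$ whose imbalance satisfies

$$\sum_{a:\ \operatorname{tail}a\in S}|z(a)|\le8\,w(S)^4 \tag{2}$$

for every node set $S$ not containing $t$. Consequently, for an absolute constant $\Lambda\geq 1$ and all $b,k$,

$$\sum_{a\in N_k(b)}|z(a)|\le\Lambda2^{8k}. \tag{3}$$

*Proof:* By Lemma 1, strand flows with values in this interval exist. Choose one, $\varphi$, that minimizes $\|z\|_1$. Write $\varphi=1-\kappa+2\kappa\psi$ with $0\le\psi\le1$, and fix $S$ of width $w$.

At most $w$ nodes of $S$ begin a run. Call the other nodes of $S$ *ordinary*. An ordinary node has equally many entering and leaving strands, so $\operatorname{div}\psi=\hat d/(2\kappa)\ge0$ there. The total demand in $S$ is at most $2w$, so these divergences sum to at most $w/\kappa$.

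By flow integrality, $\psi$ is the expectation of a random 0/1 vector $\psi'$ with nonnegative divergence at every ordinary node. Mark the nodes that begin a run and the ordinary nodes with $\operatorname{div}\psi'>0$. The number $M$ of marked nodes satisfies $\mathbb E M\le2w/\kappa$.

List $S$ in topological order. Its first node is marked, so the unmarked nodes form at most $M$ consecutive blocks. On each block, $\psi'$ is a trajectory whose coordinates are the runs meeting the block and whose steps are the nodes. Apply Lemma 3 to every block.

The resulting vector $\psi''$ has the same divergence as $\psi'$. It differs from $\psi'$ only on strands with both ends in one block. It splits evenly at all but $M(w^2+1)\le2Mw^2$ nodes of $S$. Each exceptional node contributes at most $2\kappa w$ to the absolute imbalance of $1-\kappa+2\kappa\psi''$.

The vector $1-\kappa+2\kappa\,\mathbb E\psi''$ is an admissible strand flow, and it agrees with $\varphi$ on all strands whose tail is outside $S$. By convexity, its absolute imbalance in $S$ is at most $4\kappa w^3\,\mathbb EM\le8w^4$. Minimality of $\varphi$ gives (2).

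For (3), take the two sets supplied by Lemma 2. A strand of $N_k(b)$ other than $b$ either has its tail in one of them or enters one of them. Apply (2) to the first kind. There are at most $10\cdot4^k$ of the second kind, and $|z|\le2\kappa$. ■

## IV. Routing with Bounded Tables

### A. An Adaptive Balancing Lemma

The loads that a table can produce are multiples of a quantity that depends on upstream decisions. We therefore need a rounding lemma in which the permitted values of a variable may depend on the earlier variables.

Consider a game with $n$ rounds. In round $i$, a *strategy* names a closed interval of length 2 inside $[-3,3]$, knowing $\tau_1,\dots,\tau_{i-1}$. Then $\tau_i$ is chosen arbitrarily from that interval.

We use Šidák's inequality [16]: under a centered Gaussian measure, a symmetric slab and an intersection of symmetric slabs are nonnegatively correlated. The second half of the proof below is the splitting argument of [10]. We include it because we need the whole interval that it provides.

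*Lemma 5:* Consider finitely many vectors $r\in\mathbb R^n$, called rows, each with an integer level $k\ge0$. Suppose each coordinate is nonzero in at most $L2^{12k}$ rows of level $k$, where $L\ge2$. There is a strategy under which every play satisfies, for every row $r$ of level $k$,

$$|\langle r,\tau\rangle|\le C\|r\|_2\sqrt{k+\log L}.$$

*Proof:* Discard zero rows. Put $\theta_r=\|r\|_2\sqrt{2\ln(24L2^{13k})}$ and

$$\mathcal C=\{x:\ |\langle r,x\rangle|\le80\theta_r\text{ for all }r\}.$$

Let $\gamma$ be the centered Gaussian density with covariance $40^2I$, and let $\nu$ be $\gamma$ conditioned on $\mathcal C$. The density $\nu$ has mean zero. We first show that, for each coordinate vector $\mathbf e_i$,

$$\tfrac12\|\nu(\cdot+6\mathbf e_i)-\nu\|_1\le\tfrac13. \tag{4}$$

The left side is at most

$$\Pr_\nu[x+6\mathbf e_i\notin\mathcal C]+\mathbb E_\nu\Big(1-\frac{\gamma(x+6\mathbf e_i)}{\gamma(x)}\Big)_+ .$$

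By Šidák's inequality, conditioning on $\mathcal C$ does not increase the two-sided tails of any linear function. The event in the first term requires $|\langle r,x\rangle|>40\theta_r$ for some row with $r_i\ne0$. Its probability is therefore at most $\sum_kL2^{12k}/(12L2^{13k})=1/6$. The second term is at most $(6\,\mathbb E_\nu|x_i|+18)/1600\le258/1600<1/6$. This proves (4).

Set $\nu_n=\nu$. For $i=n,\dots,1$, define a density $\nu_{i-1}$ by appending one binary coordinate to the list $\ell$ of those already present:

$$\nu_{i-1}(x,\ell,0)=\tfrac12\max_\pm\nu_i(x\pm3\mathbf e_i,\ell),\qquad\nu_{i-1}(x,\ell,1)=\tfrac12\min_\pm\nu_i(x\pm3\mathbf e_i,\ell).$$

This preserves the means of $x$ and $\ell$. It also preserves (4) in every direction, because sorting pairs of numbers does not increase their $\ell_1$ distance. By (4), the new coordinate has mean $\beta_i\ge\frac12(1-\frac13)=\frac13$.

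The strategy maintains

$$(\tau_1,\dots,\tau_i,0,\dots,0;\ \beta_n,\dots,\beta_{i+1})\in\operatorname{conv}\{\nu_i>0\}. \tag{5}$$

For $i=0$ this point is the mean of $\nu_0$, so (5) holds. Suppose it holds for $i-1$, and write the point as a convex combination of points where $\nu_{i-1}>0$. After its last coordinate is deleted, each of these points can be moved into $\{\nu_i>0\}$ by at least one of the shifts $\pm3\mathbf e_i$. Those whose last coordinate was 1 admit both shifts, and their total weight is $\beta_i$.

Dividing that weight between the two shifts gives an interval of values $\tau_i$ satisfying (5). It lies in $[-3,3]$ and has length $6\beta_i\ge2$. For $i=n$, (5) gives $\tau\in\mathcal C$. ■

Every interval named in the game contains $1$ or $-1$. The lemma therefore also supplies ordinary signs.

### B. Concentrating the Imbalance

Theorem 4 bounds the total imbalance in a neighborhood, but it may be spread over arbitrarily many strands. We concentrate it by removing one binary digit at a time, as in [17].

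*Lemma 6:* There is a strand flow $\varphi^*$ with values in $[1-2\kappa,1+2\kappa]$ whose imbalance $z^*$ vanishes outside a set $B$ satisfying

$$|B\cap N_k(b)|\le CK^42^{9k}\quad\text{for all strands } b \text{ and all } k\ge0. \tag{6}$$

*Proof:* Take $z$ from Theorem 4. Matching its positive and negative parts at each node gives

$$z=\sum_{\omega=(a,a')}x_\omega(\mathbf 1_a-\mathbf 1_{a'}),\qquad x_\omega\ge0,$$

where the strands of each pair have the same tail. The mass $\mu(a)=\sum_{\omega\ni a}x_\omega$ initially equals $|z(a)|$. As we change $x$, we update $z$ and $\mu$ by these formulas and the strand flow by (1). Let $B$ be the current support of $\mu$.

First round $x$ down to multiples of $2^{-J}$, with $J$ so large that the flow changes by at most $\kappa/2$. Then perform stages $j=J,\dots,j_0+1$, where $j_0=\lceil4\log_2K\rceil<J$. At the start of stage $j$, all $x_\omega$ will be multiples of $2^{-j}$, and

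$$\mu(N_k(b))\le2\Lambda2^{8k}\quad\text{for } b\in B,\ k\ge0. \tag{7}$$

The stage adds $2^{-j}\tau_\omega$, with $\tau_\omega=\pm1$, to each $x_\omega$ that is an odd multiple. This keeps $x\ge0$ and does not enlarge $B$. To choose the signs, introduce two rows of level $k$ for each $b\in B$, indexed by the odd pairs:

1) The *mass row* has entry $|\omega\cap N_k(b)|$.
2) The *response row* has entry $G(a,b)-G(a',b)$ if the larger of these two values lies in $[2^{-k},2^{1-k})$, and entry 0 otherwise.

Only finitely many levels are needed, since the neighborhoods eventually stop growing.

By (7), a mass row has squared norm at most $C2^{j+8k}$. Each strand is in at most $C2^j$ odd pairs, so by Lemma 2 a response row has squared norm at most $C2^{j-k}$. A pair $(a,a')$ occurs in the level-$k$ rows of $b$ only if $b\in N_k(a)\cup N_k(a')$. Each strand of $B$ has mass at least $2^{-j}$, so (7) allows at most $C2^{j+8k}$ such rows.

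Apply Lemma 5 with $L=C2^j$. For $b\in B$, the mass $\mu(N_k(b))$ changes by at most

$$C2^{-j/2}2^{4k}\sqrt{j+k}\le C2^{-j/3}2^{8k}.$$

The flow on $b$ changes by at most

$$C2^{-j/2}\sum_k2^{-k/2}\sqrt{j+k}\le C2^{-j/3}.$$

The change in imbalance is supported on $B$, so the maximum principle extends the last bound to every strand.

For large $K$, $\sum_{j>j_0}C2^{-j/3}\le CK^{-4/3}\le\kappa/2$. Starting from (3), we therefore maintain (7), and the final flow lies in $[1-2\kappa,1+2\kappa]$. Every remaining positive mass is at least $2^{-j_0}$, so $|B\cap N_k(b)|\le CK^42^{8k}$ for $b\in B$.

To cover all strands, let $\xi(b)=\sum_{a\in B}G(a,b)^9$. Summing over levels gives $\xi\le CK^4$ on $B$. For $b\notin B$ and $a\in B$, we have $G(a,b)=\sum_{b'}G(a,b')P(b',b)$, so Jensen's inequality gives $\xi(b)\le\sum_{b'}\xi(b')P(b',b)$. The maximum principle yields $\xi\le CK^4$ everywhere. The transposed argument bounds $\sum_{a\in B}G(b,a)^9$ in the same way. Together these bounds imply (6). ■

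### C. Rounding the Remaining Routers

Let $A$ be the set of nodes that have at least two outgoing links and an outgoing strand in $B$. All other nodes already split $\varphi^*$ over their links in proportion to $T$. By Lemma 1, $T(v)\ge K$ on $A$.

We must also control errors at heavily loaded nodes, and we do so through a set $X$ of checkpoints. Define $X$ and numbers $\pi(e)\in[0,1]$ in topological order. At $v\ne t$, put

$$m(v)=\sum_{e\text{ entering }v}T(e)\pi(e).$$

Include $v$ in $X$ if $T(v)\ge s/2$ and $m(v)\ge1$. On each link $e$ leaving $v$, set

$$\pi(e)=\begin{cases}1,&v\in A,\\0,&v\in X\setminus A,\\m(v)/T(v),&\text{otherwise.}\end{cases}$$

Informally, $\pi(e)$ is the share of the traffic on $e$ that has left a node of $A$ and has met no checkpoint since.

*Lemma 7:* For every strand $a$ and every $k\ge0$, at most $CK^42^{11k}$ nodes $v\in A\cup X$ have $h_a(v)\ge2^{-k}$.

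*Proof:* Take the set $S$ supplied by Lemma 2 for $h_a$, of width $w\le5\cdot4^k$. Each node of $A\cap S$ has an outgoing strand in $B\cap N_{k+1}(a)$. Hence $|A\cap S|\le CK^42^{9k}$.

The divergence of $T\pi$ sums to at least $-w$ over $S$. It is at most $w$ at a node of $A\cap S$, at most $-1$ at a node of $X\setminus A$, and zero elsewhere. Thus $|(X\setminus A)\cap S|\le w+w|A\cap S|$. ■

We now prove the main result.

*Theorem 8:* There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$ and $s_\varepsilon=C_0\varepsilon^{-2}\log(1/\varepsilon)$. For every directed network with integer capacities and feasible demands toward a single destination, there exist tables $\alpha$ that realize a flow $F$ with

$$\alpha(e)\le s_\varepsilon c(e),\qquad F(e)\le(1+\varepsilon)c(e)\qquad\text{for every link } e.$$

In addition, $\alpha(v)\le s_\varepsilon(1+d(v)+c_{\rm in}(v))$ for every node $v\neq t$.

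*Proof:* For $u\in A$, list the outgoing links as $e_{u,1},\dots,e_{u,r_u}$, and pick a strand $a_{u,i}$ of each. Introduce variables $\tau_{u,i}$ for $1\le i<r_u$, ordered according to the topological order of $u$. Consider the strand flow with imbalance

$$z^*+\frac1{12}\sum_{u,i}\tau_{u,i}\big(\mathbf 1_{a_{u,i}}-\mathbf 1_{a_{u,i+1}}\big).$$

Let $\hat F$ be its link totals, and $F^*$ those of $\varphi^*$. By (1), the mean $\rho(v)$ differs from its value under $\varphi^*$ by

$$\delta(v)=\frac1{12}\sum_{u,i}\tau_{u,i}\big(h_{a_{u,i}}(v)-h_{a_{u,i+1}}(v)\big). \tag{8}$$

Only nodes $u$ that precede $v$ contribute.

*Errors at $A$ and $X$.* For $v\in A\cup X$, split the coefficients in (8) into rows. The row of level $k$ keeps those for which the larger of the two $h$-values lies in $[2^{-k},2^{1-k})$. It is zero unless $2^k\ge T(v)$. Lemma 2, applied to any strand leaving $v$ with $M=2$, bounds its squared norm by $C2^{-k}$.

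By Lemma 7, we may apply Lemma 5 with $L=CK^4$. Under the resulting strategy, every play satisfies

$$|\delta(v)|\le C\sum_{k:\ 2^k\ge T(v)}2^{-k/2}\sqrt{k+\log K}\qquad(v\in A\cup X).$$

Since $T(v)\ge K$ on $A$ and $T(v)\ge K^2/2$ on $X$, for large $K$ this gives

$$|\delta|\le\frac14\ \text{ on }A,\qquad|\delta|\le\varepsilon_1:=\frac{C\sqrt{\log K}}K\ \text{ on }X. \tag{9}$$

*Errors elsewhere.* Put $\Delta(e)=(\hat F(e)-F^*(e))/T(e)$. If $e$ leaves $u\notin A$, then $\Delta(e)=\delta(u)$. If $e$ leaves $u\in A$, then $|\Delta(e)-\delta(u)|\le1/(2T(e))$, so $|\Delta(e)|\le3/4$. Flow conservation gives

$$\delta(v)=\frac1{T(v)}\sum_{e\text{ entering }v}T(e)\Delta(e).$$

The weights in this sum total at most 1, so by induction $|\Delta|\le3/4$ everywhere. In particular,

$$0<\hat F(e)\le2T(e). \tag{10}$$

A second induction, using (9) and the definition of $\pi$, gives $|\Delta(e)|\le\varepsilon_1+\pi(e)$ and $|\delta(v)|\le\varepsilon_1+m(v)/T(v)$. A node with $T(v)\ge s/2$ either belongs to $X$ or has $m(v)<1$. In both cases $|\delta(v)|\le\varepsilon_1+2/s$, and its outgoing links satisfy

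$$\hat F(e)\le(s+K)\Big(1+2\kappa+\varepsilon_1+\frac2s\Big)+\frac12. \tag{11}$$

If $T(v)<s/2$, then (10) gives $\hat F(e)<s$ on its outgoing links. Hence (11) holds on every link, for every play.

*Choosing the play.* When the game reaches $u\in A$, the value $\rho(u)$ is already determined. It satisfies the bound implied by (9), because every partial play can be completed. Thus $q_u=\rho(u)/12$ lies in $[1/24,1/8]$. For $i<r_u$,

$$\sum_{j\le i}\hat F(e_{u,j})=\sum_{j\le i}\big(F^*(e_{u,j})+T(e_{u,j})\delta(u)\big)+\frac{\tau_{u,i}}{12}.$$

As $\tau_{u,i}$ ranges over the interval named by the strategy, this sum ranges over an interval of length $1/6$. Choose $\tau_{u,i}$ to make it a multiple of $q_u$. Later choices do not affect it. The sum over all outgoing links is $12T(u)q_u$, so each $\hat F(e_{u,j})$ is a multiple of $q_u$.

Set $\alpha(e)=\hat F(e)/q_u$ on links leaving $u\in A$, and $\alpha(e)=T(e)$ on the others. These tables realize $\hat F$. By (10), they have the same support as $T$ and satisfy $\alpha\le48T$.

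By Lemma 1 and (11), we obtain tables for the original demands that load every unit link by at most $1+C\sqrt{\log K}/K$. Property 1 of that lemma gives $\alpha(e)\le96K^2$ on every unit link and $\alpha(v)\le CK^2(1+d(v)+c_{\rm in}(v))$. Take $K=\lceil C'\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\rceil$ with $C'$ a sufficiently large constant, and merge the parallel unit links. ■

### D. Router Loads, Several Destinations and Utility

If congestion is measured at routers, as in [6], [7], the whole table is bounded independently of the number of ports.

*Corollary 9:* Let $0<\varepsilon\le1/2$. Suppose a flow toward a single destination has $f(v)\le1$ at every node. Then tables with $O(\varepsilon^{-2}\log(1/\varepsilon))$ entries per router realize a flow for the same demands with $F(v)\le1+\varepsilon$ at every node.

*Proof:* Replace each $v\neq t$ by a link $v^-\to v^+$. Attach its demand and entering links to $v^-$, and its leaving links to $v^+$. Give all links unit capacity and apply Theorem 8. The table at $v^+$ has at most $2s_\varepsilon$ entries. ■

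With several destinations, each router keeps one table per destination.

*Corollary 10:* Let $0<\varepsilon\le1/2$. Suppose all capacities are real numbers of at least 1, and demands toward $D$ destinations are jointly feasible. There exist tables that carry them with load at most $(1+\varepsilon)c(e)$ on each link $e$, using $O(D\varepsilon^{-3}\log(1/\varepsilon))\,c(e)$ entries for $e$ over all destinations.

*Proof:* Let $f_j$ be the flow toward destination $j$ in a feasible solution. Measure traffic in units of $\varepsilon/(3D)$, and give destination $j$ the integer capacities $\lceil3Df_j(e)/\varepsilon\rceil$, deleting links of capacity zero. Apply Theorem 8 with $\varepsilon/3$ to each destination.

The total load on $e$ is at most $(1+\varepsilon/3)(c(e)+\varepsilon/3)\le(1+\varepsilon)c(e)$. The number of entries for $e$ is at most $s_{\varepsilon/3}(3Dc(e)/\varepsilon+D)$. ■

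Any user rates attainable by unrestricted multipath routing are therefore attainable with these tables, within the original capacities, after division by $1+\varepsilon$. For the two utilities studied in [4], this retains a fraction $1/(1+\varepsilon)$ of the optimal linear utility and loses at most $\log(1+\varepsilon)$ of logarithmic utility per user.

Suppose also that every router has total outgoing capacity at most $U$. Then all table sizes are bounded by an integer $Q$ depending only on $U$, $D$ and $\varepsilon$. All split ratios are multiples of $1/p$ for $p=\operatorname{lcm}(1,\dots,Q)$. This common denominator is large, but it does not depend on the size of the network.

### E. Examples

Take nodes $v_1,\dots,v_{n+1}$ and $u_1,\dots,u_n$. Add unit links $v_i\to v_{i+1}$, $v_i\to u_i$ and $u_i\to t$ for $i\le n$, and a unit link $v_{n+1}\to t$. Put $x=1/(2p)$. The demand is $1+x$ at $v_1$, $x$ at $v_2,\dots,v_n$, and $1-x$ at each $u_i$. In the unique feasible flow, each $v_i$ with $i\le n$ sends 1 to $v_{i+1}$ and $x$ to $u_i$.

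For $n=1$, a table at $v_1$ with at most $p$ entries sends either nothing or at least $2x$ to $u_1$. In both cases some link carries at least $1+x$. Congestion $1+\varepsilon$ thus requires $\Omega(1/\varepsilon)$ entries in the worst case, even at a router with two ports.

For general $n$, the optimal rounding of the rate vector $(1,x)$ in [4] gives all $p$ entries to the first link, since using the second limits the rounded throughput to $px=1/2$. If these ratios are installed at every $v_i$ with $i\le n$, the link $v_{n+1}\to t$ must carry $1+n/(2p)$. Theorem 8 removes this dependence on $n$ by coordinating the routers.

Finally, table sizes must grow with the ratio between capacities. Take a directed path of $n$ routers with links of capacity $n$, join each router to $t$ by a unit link, and place demand $n$ at the first router. This demand is feasible. With at most $p$ entries per table, the first router that uses its unit link sends at least $n/p$ on it.

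## V. Conclusion

For a single destination and integer capacities, the number of table entries per unit of capacity needed for near-optimal hop-by-hop routing depends only on the desired accuracy. The tuning that a region requires is controlled by its boundary, and the resulting sparse set of corrections can be rounded jointly. With several destinations the total memory bound is proportional to their number, and per unit of capacity it remains independent of the network.

Three questions remain open here. The right dependence on $\varepsilon$ lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}\log(1/\varepsilon)$. The strategy in Lemma 5 is not known to us to be computable in polynomial time. The proof also relies on routers choosing their table sizes, so it does not cover an arbitrary prescribed denominator such as a power of two.
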